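# The Worst-Case Cost of Robustness: Tight Parameter Bounds for Robust Memorization in ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a ReLU network needs to robustly memorize every dataset of $N$ points in $\mathbb R^d$ at robustness ratio $\rho$. The number of nonzero parameters is $\tilde\Theta(N+\rho^2d\sqrt N)$ for all $N$, $d$ and $\rho\in(0,1)$, with no restriction on the depth, the weights or the data. If zero entries are also counted and an arbitrarily small error is allowed, the answer is $\tilde\Theta(N+\kappa d+\kappa^{3/2}\sqrt N)$, where $\kappa=1+\rho^2\min\{N,d\}$. Both lower bounds come from a trade-off between parameters and neurons that passes the $\sqrt{Nd}$ limit of earlier VC-dimension arguments.

## 1 Introduction

A network memorizes a dataset if it outputs the correct label at every data point. The worst-case cost of this task is classical: $\Theta(N)$ nonzero parameters are necessary and sufficient for $N$ arbitrary points (Sontag, 1997; Siegel, 2023). For well-spaced points, bit extraction lowers the cost to $\tilde O(\sqrt N+d)$ (Vardi et al., 2022).

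**Robust memorization** requires the correct label on a ball around each point. The radius is a fraction $\rho$ of the radius at which two differently labeled balls first touch. Kim, Moon and Yun (2025) ask how many parameters suffice for every dataset, as a function of $N$, $d$ and $\rho$ alone. They study two ways of counting parameters and leave polynomial gaps in both. This paper gives matching bounds.

### 1.1 What Was Known Before?

**Lower bounds.** Gao et al. (2019) and Li et al. (2022) use the VC-dimension to obtain $\Omega(\sqrt{Nd})$ for $\rho$ near $1$. Kim et al. extend this to $\Omega(\min\{(1-\rho^2)^{-1/2},\sqrt d\}\sqrt N)$ and explain why the method stops at $\sqrt{Nd}$. At $\rho=1/2$, this bound does not grow with $d$. When zero entries are counted, they also prove $\Omega(\kappa d)$ from the null space of the first layer.

The law of robustness of Bubeck and Sellke (2021) concerns Lipschitz constants and assumes bounded weights. Shmalo (2026) removes that assumption for two-layer networks.

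**Upper bounds.** Improving on Yu et al. (2024) and Egosi et al. (2025), Kim et al. use $\tilde O(N\rho^2d+d)$ nonzero parameters, or $\tilde O(N\rho^4d^2+d)$ entries in total, when $\rho\gtrsim1/\sqrt d$. For smaller $\rho$ their bounds are sublinear in $N$, with an arbitrarily small error in part of the range.

In their proofs, $\tilde O$ also absorbs the logarithm of the radius of the rescaled dataset. By Sontag's theorem, some such dependence is unavoidable in a sublinear bound. Siegel (2023) and Yang and Yang (2026) study this dependence for non-robust memorization.

### 1.2 Summary of Contribution

- **Nonzero parameters.** The complexity of exact robust memorization is
$$\tilde\Theta\big(N+\rho^2d\sqrt N\big).$$
Thus robustness is free, up to logarithms, exactly when $\rho^2d\lesssim\sqrt N$. For $d=N$ and $\rho=1/2$, the earlier bounds were $N$ and $N^2$, and the answer is $N^{3/2}$.

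- **All entries.** With an arbitrarily small error, the complexity is
$$\tilde\Theta\big(N+\kappa d+\kappa^{3/2}\sqrt N\big).$$
For $d=\sqrt N$ and $\rho=1/2$, the earlier bounds were again $N$ and $N^2$, and the answer is $N^{5/4}$.

- **All entries, zero error.** The last formula also holds with zero error if $d\ge N$, or if $\kappa\le N^{1/3}$ and $\rho\lesssim1/\log^3N$. In general, a gap remains for this variant (Section 4).

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean or operator norms. We write $B(x,r)$ for an open ball and $\Pi_E$ for the orthogonal projection onto $E$. The letter $C$ denotes absolute constants. In our results, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide only powers of $\log(Nd/(1-\rho))$. Throughout, $\kappa=1+\rho^2\min\{N,d\}$.

### 2.2 Datasets and Robust Memorization

A dataset consists of $N\ge2$ distinct points $x_i\in\mathbb R^d$ with labels $y_i\in[N]$, not all equal. Its *separation* $\epsilon$ is half the least distance between differently labeled points. Its *spread* is its diameter divided by $\epsilon$. Rescaling makes $\epsilon=1$ but does not change the spread.

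A function $f$ *$\rho$-robustly memorizes* the dataset if $f=y_i$ on $B(x_i,\rho\epsilon)$ for every $i$. Its *error* is the maximum over $i$ of the fraction of this ball on which $f\ne y_i$.

### 2.3 ReLU Networks and Parameter Complexity

A network is $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where $A_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ is affine, $d_0=d$, $d_L=1$ and $\sigma(t)=\max\{t,0\}$. It has $\sum_\ell(d_{\ell-1}+1)d_\ell$ *entries*, namely its weights and biases.

**Definition 2.1.** $P_{\rm all}(N,d,\rho)$ is the least $P$ such that every dataset is $\rho$-robustly memorized by a network with at most $P$ entries. $P^\circ_{\rm all}$ is the least $P$ such that, for every dataset and every $\eta>0$, some network with at most $P$ entries has error below $\eta$. Counting only nonzero entries gives $P_{\rm nz}$ and $P^\circ_{\rm nz}$.

Both counts and both notions of success are those of Kim et al. Clearly $P^\circ_{\rm nz}\le P_{\rm nz}$ and $P^\circ_{\rm nz}\le P^\circ_{\rm all}\le P_{\rm all}$.

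## 3 Necessary Number of Parameters

**Theorem 3.1.** For all $N$, $d$ and $\rho$,
$$P^\circ_{\rm nz}=\Omega\Big(N+\frac{\rho^2d\sqrt N}{\log(Nd)}\Big),\qquad P^\circ_{\rm all}=\Omega\Big(N+\kappa d+\frac{\kappa^{3/2}\sqrt N}{\log(Nd)}\Big).$$

The proofs for this section are in Appendix A.

**The main terms: parameters against neurons.** A function has *type* $(P,U,w)$ if it equals $g\circ F$, where $g$ is any Borel function and $F$ is a feedforward circuit of the following kind. It has at most $P$ nonzero parameters and at most $U$ units. At most $w$ units are linear outputs, and the others are ReLU units. Each unit may read the inputs and any earlier ReLU units.

**Proposition 3.2.** Let $k=\rho^2d\ge512$, $m\in[N-1]$ and $U\le P+1$. Suppose that every two-label dataset of spread at most $100N^2d^2e^m$ is memorized with error below $2^{-U-2d-1}$ by a function of type $(P,U,k/512)$. Then
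$$kN\le C\Big(\frac{UN}{m}+P\big(m+\log(Nd)\big)\Big).\tag{1}$$

Balancing the terms gives $PU\gtrsim Nk^2$, unless $P$ is already about $Nk$. The two exponents in Theorem 3.1 correspond to $U\approx P$ and $U\approx P/k$. Smaller $m$ gives a bound at every spread $\Delta\ge(Nd)^C$: for $k\ge512$, such datasets need $\tilde\Omega(k\min\{\log\Delta,\sqrt N\})$ nonzero parameters.

**The remaining terms.** These are the bounds of Sontag and of Kim et al., which we verify in the presence of a small error.

**Proposition 3.3.** $P^\circ_{\rm nz}=\Omega(N)$ and $P^\circ_{\rm all}=\Omega(\kappa d)$.

## 4 Sufficient Number of Parameters

**Theorem 4.1.** There is a constant $c_0>0$ such that, for all $N$, $d$ and $\rho$:

1. $P_{\rm nz}=\tilde O(N+\rho^2d\sqrt N)$.
2. $P^\circ_{\rm all}=\tilde O(N+\kappa d+\kappa^{3/2}\sqrt N)$.
3. $P_{\rm all}=\tilde O(\kappa d+\kappa N)$. If $\rho\le c_0/\log^3N$, then also $P_{\rm all}=\tilde O(N+\kappa d+\kappa^2N^{1/3})$.

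The proof is in Appendix B. Parts 1 and 2 match Theorem 3.1 in every regime.

**Zero error with all entries counted.** Part 3 matches the lower bound when $d\ge N$. For $\rho\le c_0/\log^3N$, it matches when $\kappa\le N^{1/3}$ and is always within a factor $\tilde O(N^{1/6})$. In this range of $\rho$, and for $d\le N^{2/3}$, robustness is therefore free exactly up to $\rho^2d\approx N^{1/3}$.

**Other architectures.** The lower bound on nonzero parameters allows arbitrary skip connections. Both lower bounds also allow threshold units, since the proof uses only that a fixed activation pattern makes all pre-activations affine. Threshold units make the rounding in part 2 exact, so with them the second formula holds with zero error.

## 5 Key Proof Ideas

### 5.1 Proof Sketch for Proposition 3.2

The hard dataset consists of about $N/m$ stars. Each has a center with one label and $m$ random leaves with the other. The centers are scattered at scale $e^m$.

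Consider one linear region near a center. If it is thin in $\Omega(k)$ directions, the network has located the center in that many directions. Otherwise the network is constant on a large disc of small codimension. The null-space argument of Kim et al., applied to this disc, then forces its normal space to correlate with every leaf. For a fixed region, either coincidence has probability $e^{-\Omega(km)}$.

The network can arrange these coincidences through its activation patterns or through its weights. A pattern supplies $O(U)$ bits per star. Once the patterns are fixed, a weight supplies only $O(m+\log(Nd))$ bits, whatever its precision. This gives (1).

### 5.2 Proof Sketch for Theorem 4.1

The construction makes the same two choices. After reducing the dimension to $k\approx\rho^2d$, we split the data into clusters of polynomial diameter. A cluster with more than $m$ points can afford $k$ real parameters for its position, so we move it near the origin. For a smaller cluster, we store a few reals per point and pack its $mk$ low-precision coordinates into $k$ parameters.

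Near the origin, we round the input and compute many inner products inside one long integer. Rounding is discontinuous, and an adversary can put every coordinate at a discontinuity at once. We let different registers round at different thresholds, so that each coordinate spoils at most one register. An error-correcting code then repairs the spoiled registers.

## 6 Conclusion

Up to logarithms, robust memorization of arbitrary data takes $N+\rho^2d\sqrt N$ nonzero parameters. With an arbitrarily small error, it takes $N+\kappa d+\kappa^{3/2}\sqrt N$ entries. We have not determined $P_{\rm all}$ in every regime, nor the complexity for datasets of a prescribed spread.

## References

- Bartlett, Maiorov, Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
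- Chandar, Shah, Wornell (2010). A simple message-passing algorithm for compressed sensing. *ISIT*.
- Charikar, Chen, Farach-Colton (2002). Finding frequent items in data streams. *ICALP*.
- Datar, Immorlica, Indyk, Mirrokni (2004). Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*.
- Egosi, Yehudai, Shamir (2025). Logarithmic width suffices for robust memorization. *COLT*.
- Engels, Coleman, Shrivastava (2021). Practical near neighbor search via group testing. *NeurIPS*.
- Gao et al. (2019). Convergence of adversarial training in overparametrized neural networks. *NeurIPS*.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Huang, Abraham (1984). Algorithm-based fault tolerance for matrix operations. *IEEE Trans. Computers*.
- Kim, Moon, Yun (2025). The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643.
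- Kirsch, Mitzenmacher (2006). Distance-sensitive Bloom filters. *ALENEX*.
- Li, Jin, Zhong, Hopcroft, Wang (2022). Why robust generalization in deep learning is difficult. *NeurIPS*.
- Lu, Shen, Yang, Zhang (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.*
- Shmalo (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- Siegel (2023). Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.
- Sipser, Spielman (1996). Expander codes. *IEEE Trans. Inf. Theory*.
- Sontag (1997). Shattering all sets of k points in "general position" requires (k−1)/2 parameters. *Neural Computation*.
- Vardi, Yehudai, Shamir (2022). On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
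- Yang, Yang (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
- Yu, Gao, Zhang (2024). Optimal robust memorization with ReLU neural networks. *ICLR*.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

If $k=\rho^2d<512$, the theorem follows from Proposition 3.3. Assume $k\ge512$.

In a network with $P$ nonzero parameters, repeatedly delete hidden units that have no nonzero outgoing weight. The result has type $(P,P+1,1)$. With $m=\lfloor\sqrt N\rfloor$, inequality (1) gives $kN\le CP(\sqrt N+\log(Nd))$.

In a network with $P$ entries, let $F$ be the pre-activation of the first layer of width at most $k/512$. Such a layer exists because the output layer qualifies. Every unit up to and including this layer has more than $k/512$ incoming entries. So the network has type $(P,512P/k,k/512)$. With $m=\lceil\sqrt{N/k}\rceil$, inequality (1) gives
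$$P=\Omega\big(\min\{k^{3/2}\sqrt N,\;kN/\log(Nd)\}\big).$$
Since $\kappa\le2k$ and $\kappa\le2N$, this is $\Omega(\kappa^{3/2}\sqrt N/\log(Nd))$. Proposition 3.3 supplies the other terms. ∎

### A.2 One Linear Region Near a Star

Fix $f=g\circ F$ of type $(P,U,w)$. A *pattern* $\tau$ assigns $0$ or $1$ to each ReLU unit. Replace each ReLU by multiplication by its $\tau_u$. The pre-activation of each unit $u$ then becomes an affine function $\ell_u^\tau$ of the input.

Let $Q_\tau$ be the set where $\ell^\tau_u>0$ for all $u$ with $\tau_u=1$, and $\ell^\tau_u\le0$ for all $u$ with $\tau_u=0$. By induction over the units, these convex sets partition $\mathbb R^d$, and $\ell_u^\tau$ is the true pre-activation on $Q_\tau$.

A *certificate* is a triple $(\tau,S,T)$, where $S$ is a set of ReLU units, $T$ is a set of outputs, and the gradients $\nabla\ell_u^\tau$ for $u\in S\cup T$ are linearly independent. It defines
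$$\Phi=\{x:\ell^\tau_u(x)=0\text{ for all }u\in S\},\qquad E=\operatorname{span}\{\nabla\ell^\tau_u:u\in S\cup T\}.$$
Note that $\dim E\le\operatorname{codim}\Phi+w$. Put $\eta_0=2^{-U-2d-1}$.

**Lemma A.1.** Let $z_1,\dots,z_m$ have norm $2$. Suppose that $f\ne1$ on less than a fraction $\eta_0$ of $B(c,\rho)$, and $f\ne2$ on less than a fraction $\eta_0$ of each $B(c+z_i,\rho)$. Then some certificate satisfies
$$\operatorname{dist}(c,\Phi)\le6d\qquad\text{and}\qquad\|\Pi_Ez_i\|\ge\rho/2\ \text{ for all }i.$$
If $f=F$, this certificate has $S\ne\emptyset$.

*Proof.* Choose $\tau$ so that $Q=Q_\tau\cap B(c,\rho/2)$ fills at least a fraction $2^{-U}$ of $B(c,\rho/2)$. Let $p$ be an interior point of $Q$, and drop the superscript $\tau$.

If $u$ is a ReLU unit and $\ell_u$ is nonconstant, then $\ell_u(p)\neq0$, because otherwise $\ell_u$ would take both signs near $p$. For these units put $a_u=5\nabla\ell_u/\ell_u(p)$, so that
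$$\ell_u(p+h)=\ell_u(p)\big(1+\langle a_u,h\rangle/5\big).\tag{2}$$

Among all sets of these units, choose $S$ to maximize the $|S|$-dimensional volume of the parallelepiped spanned by $(a_u)_{u\in S}$. The empty set has volume $1$, so the chosen vectors are independent. Let $E_0$ be their span. Maximality has two consequences.

- Adding a unit does not increase the volume, so every $a_u$ is within distance $1$ of $E_0$.
- Deleting a unit does not increase the volume, so each chosen vector is at distance at least $1$ from the span of the others. Hence the dual basis $(a_u^*)_{u\in S}$ of $E_0$ has norms at most $1$.

By (2), the point $p-5\sum_{u\in S}a_u^*$ lies in $\Phi$. Thus $\operatorname{dist}(c,\Phi)\le5d+1\le6d$. Choose $T$ so that $(\tau,S,T)$ is a certificate and $E$ contains the gradients of all outputs.

Suppose $\|\Pi_Ez_i\|<\rho/2$, and put $h=z_i-\Pi_Ez_i$. Since $h\perp E_0$ and $\|h\|\le2$, we have $|\langle a_u,2h\rangle|\le4$ for all $u$. By (2), $p+2h\in Q_\tau$.

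Let $A=(p+Q)/2$. By convexity, $A\subset Q$ and $A+h\subset Q_\tau$. Since $h\perp E$, we get $f(x+h)=f(x)$ for all $x\in A$. But $A\subset B(c,\rho)$ and $A+h\subset B(c+z_i,\rho)$, so $f$ errs at $x$ or at $x+h$. The volume of $A$ is at least $2^{-U-2d}$ times that of these balls. One of the two errors is therefore at least $\eta_0$, a contradiction.

If $f=F$, then $f$ is affine on $Q$ and equals $1$ on a subset of positive volume. Its gradient there vanishes, so $E=E_0$. Since $\Pi_Ez_1\ne0$, the set $S$ is nonempty. ∎

### A.3 Random Stars and a Short List of Certificates

Fix $m\in[N-1]$ and $R\ge6d$, and let $M=\lfloor N/(m+1)\rfloor$. Then $M\le N/m$ and $mM\ge N/4$. For $j\in[M]$ and $i\in[m]$, independently draw $\xi_j\sim\mathcal N(0,R^2I)$ and $z_{ji}$ uniform on the sphere of radius $2$.

Give label $1$ to the centers $c_j=3jNdR\,e_1+\xi_j$ and label $2$ to the leaves $c_j+z_{ji}$. Put any remaining points at $-2e_1,-4e_1,\dots$ with label $1$.

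Call the outcome *tame* if the points are distinct and every $\|\xi_j\|\le NdR$. By Markov's inequality for $\sum_j\|\xi_j\|^2$, this has probability at least $1/2$. A tame dataset has separation $1$, centers of norm at most $R'=4N^2dR$, and spread at most $4R'$.

**Lemma A.2.** Let $U\le P+1$. There is a list of at most $4^{UM}(NdPR)^{CP}$ tuples $(\Phi_j,E_j)_{j\le M}$, independent of the outcome, with $\dim E_j\le\operatorname{codim}\Phi_j+w$ and the following property. If a function of type $(P,U,w)$ memorizes a tame dataset with error below $\eta_0$, then some listed tuple satisfies
$$\operatorname{dist}(c_j,\Phi_j)\le7d,\qquad\|\Pi_{E_j}z_{ji}\|\ge\frac\rho2-\frac1{4d}\qquad\text{for all }j,i.\tag{3}$$
Its flats have the same codimensions as those that Lemma A.1 gives for the $M$ stars.

*Proof.* We use the following bound (Warren, 1968; Goldberg and Jerrum, 1995): $s$ real polynomials of degree at most $D$ in $P$ variables take at most $(8eDs)^P$ sign vectors in $\{-,0,+\}^s$.

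Fix the units and the positions of the nonzero parameters, in one of $(NdP)^{CP}$ ways. Fix a triple $(\tau_j,S_j,T_j)$ for each star, in one of at most $4^{UM}$ ways. The coefficients of every $\ell_u^{\tau_j}$ are now polynomials of degree at most $U$ in the parameter vector $\theta\in\mathbb R^P$.

Call $\theta$ *admissible* if all the triples are certificates and the point $b_j$ of $\Phi_j$ nearest the origin has norm at most $2R'$. Let $\Pi_j$ project onto the normal space of $\Phi_j$, so that $\operatorname{dist}(c,\Phi_j)=\|\Pi_jc-b_j\|$. By Cramer's rule, each entry of $\Pi_j$, $\Pi_{E_j}$ and $b_j$ is a ratio of polynomials in $\theta$ of degree at most $2dU$. The denominator is a Gram determinant, which is positive for admissible $\theta$.

Take a grid of mesh at most $\delta=1/(8d^2R')$ on $[-2R',2R']$. Call two admissible vectors equivalent if each entry compares in the same way with each grid point. These comparisons are the signs of at most $(NdR)^C$ polynomials, so there are at most $(NdPR)^{CP}$ classes. List the tuple of one representative from each class.

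For a memorizer of a tame dataset, Lemma A.1 supplies triples for which its parameter vector is admissible. Passing to the representative changes each entry by at most $\delta$. This changes $\operatorname{dist}(c_j,\Phi_j)$ by at most $d\delta(R'+1)\le1$, and $\|\Pi_{E_j}z_{ji}\|$ by at most $2d\delta\le1/(4d)$. ∎

### A.4 Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* We may assume $P\le Nd$, since otherwise (1) is trivial. Take $R=6de^m$, so that tame datasets have the allowed spread. Fix a listed tuple and a star $j$. We bound the probability that this star satisfies (3).

*Case I: $\operatorname{codim}\Phi_j>k/512$.* Each normal coordinate of $\xi_j$ must lie in a fixed interval of length $14d$. The probability is at most $(6d/R)^{k/512}=e^{-km/512}$.

*Case II: $\operatorname{codim}\Phi_j\le k/512$.* Then $\dim E_j\le k/256$. Write a standard Gaussian vector as $G=\|G\|v$, where $v$ is uniform on the unit sphere and independent of $\|G\|$. Jensen's inequality gives
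$$\mathbb E\,e^{d\|\Pi_{E_j}v\|^2/4}\le\mathbb E\,e^{\|\Pi_{E_j}G\|^2/4}=2^{\dim E_j/2}\le e^{k/512}.$$
Hence $\Pr[\|\Pi_{E_j}v\|\ge\rho/8]\le e^{-k/512}$. Since $\rho\ge1/d$, condition (3) requires this event for all $m$ vectors $z_{ji}/2$. The probability is again at most $e^{-km/512}$.

The stars are independent, and every tame outcome satisfies (3) for some listed tuple. Therefore
$$\tfrac12\le4^{UM}(NdPR)^{CP}e^{-kmM/512}.$$
Taking logarithms gives (1). ∎

*Proof of Proposition 3.3.* Let $P=P^\circ_{\rm nz}$. Apply Lemma A.2 with $m=1$ and type $(P,P+1,1)$, where $f=F$. By Lemma A.1, only tuples whose flats all have positive codimension are needed. Thus
$$\tfrac12\le4^{(P+1)M}(NdPR)^{CP}(6d/R)^M,\qquad M=\lfloor N/2\rfloor.$$
Letting $R\to\infty$ gives $CP\ge M$.

For the second claim, take one star with center $0$ and leaves $2e_1,\dots,2e_t$, where $t=\min\{N-1,d\}$. Add the remaining points as before. Apply Lemma A.1 with $F$ equal to the first affine layer. Its width satisfies
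$$d_1\ge\dim E\ge\sum_{i\le t}\|\Pi_Ee_i\|^2\ge\rho^2t/16.$$
So this layer has at least $d\max\{1,\rho^2t/16\}=\Omega(\kappa d)$ entries. ∎

## B Proofs for Section 4

An *instance* of dimension $k$ and radius $r<1$ is a set of at most $N$ signed points in $\mathbb R^k$, with opposite signs at distance at least $2$. A network *separates* it if its output is at least $1$ on the radius-$r$ balls around positive points and at most $-1$ on those around negative points. The instance is *bounded* if all these balls lie in $[0,D']^k$ with $D'\le(Nk)^C$. For instances, $\tilde O$ hides powers of $\log(Nk/\gamma)$, where $\gamma=1-r$.

If $q\in B(x_i,r)$ and $x_j$ has the opposite sign, then
$$\tfrac12\|q-x_j\|^2-\tfrac12\|q-x_i\|^2\ge\tfrac12\big((2-r)^2-r^2\big)=2\gamma.\tag{4}$$
So it suffices to compute the *scores* $\langle x_i,q\rangle-\|x_i\|^2/2$ to within $\gamma/2$. We then subtract the largest score of a negative point from the largest score of a positive point and divide by $\gamma$. An instance with only one sign is trivial.

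**Proposition B.1.** For every instance and every $m\in[N]$, there is a bounded instance of the same dimension and radius with the following property. Any separator of the bounded instance extends to a separator of the original one. The extension adds $O(1)$ neurons per layer, $O(1)$ final layers of constant width, and initial layers with
$$\tilde O\big((k+m)(m+N/m)\big)\text{ nonzero parameters and }\tilde O\big((k+m)N/m+(k+m)^2m\big)\text{ entries.}$$
On each ball, the extension either ignores the given separator or evaluates it at a fixed translate of the input.

**Proposition B.2.** A bounded instance can be separated:

- (a) with $\tilde O(N+k\sqrt N)$ nonzero parameters;
- (b) with $\tilde O(N+k^2)$ entries, outside a set $Z_\zeta$, where $\zeta>0$ is arbitrary and $Z_\zeta$ decreases to $\emptyset$ as $\zeta\downarrow0$;
- (c) with $\tilde O(N+k^2N^{1/3})$ entries, if $r\le c_0/\log^3N$.

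### B.1 Proof of Theorem 4.1

Rescale so that $\epsilon=1$. Set $r_0=c_0/\log^3N$ for the last bound of part 3, and $r_0=1/2$ otherwise.

**Stage I (dimension reduction).** Apply Lemma B.3 below with $b=\lfloor r_0^2/(C\rho^2\log(Nd))\rfloor$, so that $\rho\|A\|\le r_0$. If $b=0$, use $A=I$; in that case $d=\tilde O(\rho^2d)$. The map $A$ contracts no distance between data points and sends each robustness ball into a ball of radius $r=\max\{\rho,r_0\}$. It has $k=\tilde O(1+\rho^2d)$ rows and $\tilde O(N+\rho^2d)$ nonzero entries.

For parts 2 and 3, first project onto the span of the data, and merge the two linear maps. Then $k=\tilde O(\kappa)$ and the first layer has $\tilde O(\kappa d)$ entries. Also $k^2=\tilde O(\kappa d)$.

**Stage II (labels).** Each binary digit of $y_i-1$ defines an instance. Run their separators side by side, clip the outputs to $[0,1]$, and recombine the digits. Our bounds on entries all come from bounds on the sum of squared layer widths. So this step costs a factor $O(\log^2N)$ in either count.

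**Stage III (separation).** For part 1, combine Proposition B.1 with $m=\lceil\sqrt N\rceil$ and Proposition B.2(a).

For part 2, take $m=\min\{k,\lceil\sqrt{N/k}\rceil\}$. Proposition B.1 then adds $\tilde O(N+k^{3/2}\sqrt N+k^2)$ entries to the network of Proposition B.2(b). In each original ball, the failures lie in sets that decrease to $\emptyset$ as $\zeta\downarrow0$. Hence the error tends to $0$ while the size stays fixed.

The same $m$ with Proposition B.2(c) gives the second bound of part 3, because $k^{3/2}\sqrt N\le N+k^2N^{1/3}$. For the first bound, compute the scores exactly, $k$ at a time, and keep a running maximum for each sign. This takes width $O(k)$ and depth $\tilde O(N/k+1)$. ∎

### B.2 Basic Operations

We write $\Lambda$ for sufficiently large numbers, which may depend on the data. They exist because only a bounded set of inputs matters. The following operations are standard; bit extraction goes back to Bartlett et al. (1998).

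- **Copying and gating.** Copying a value across a layer, $\max$ and $\min$ have constant size. For a bit $\beta$ and $|x|\le\Lambda$, we have $\beta x=\min\{\max\{x,-\Lambda\beta\},\Lambda\beta\}$.

- **Rounding and digits.** Let $x\in[0,2^t)$ and $0<\zeta\le1$. For $s=t-1,\dots,0$, set $\beta_s=(\sigma(x-2^s+\zeta)-\sigma(x-2^s))/\zeta$ and subtract $2^s\beta_s$ from $x$. This yields the bits of $\lfloor x\rfloor$ whenever the fractional part of $x$ is at most $1-\zeta$. In particular, we can read an integer bit by bit, and multiply a bounded real by a $t$-bit integer, in constant width and depth $O(t)$.

- **Distance to the integers.** The folds $x\mapsto\min\{x,2^s-x\}$ for $s=t,\dots,0$ compute $\operatorname{dist}(x,\mathbb Z)$ exactly on $[0,2^t]$.

- **Lookup.** Let $I_1<\dots<I_J$ be disjoint closed intervals and let $v_1,\dots,v_J\in\mathbb R^w$. Let $\chi_j$ be the ramp that rises from $0$ to $1$ between $I_j$ and $I_{j+1}$. Then $v_1+\sum_j\chi_j(t)(v_{j+1}-v_j)$ equals $v_j$ on $I_j$. Evaluating $w$ ramps at a time takes width $O(w)$, depth $O(J/w+1)$ and $O(Jw)$ nonzero parameters, even while carrying $O(w)$ other values.

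### B.3 Proof of Proposition B.1

**Clusters.** Let $G$ be a standard Gaussian vector. With probability above $1/2$, every difference $v$ of two points satisfies $|\langle G,v\rangle|\ge\|v\|/N^2$. With probability at least $1/2$, $\|G\|\le\sqrt{2k}$. Fix an outcome with both properties and put $e=G/\|G\|$.

Sort the points by $\langle e,x_i\rangle$ and cut at every gap larger than $3$. Each resulting cluster has diameter at most $D=3N^3\sqrt{2k}$. For cluster $j$, choose one of its points $c_j$. Let $I_j$ be the convex hull of its projections, enlarged by $1$ on both sides. These intervals are more than $1$ apart. If $q$ lies in a ball of cluster $j$, then $t=\langle e,q\rangle\in I_j$.

Call a cluster *large* if it has more than $m$ points, and *small* otherwise.

**Large clusters.** There are at most $N/m$ large clusters. Treat each run of small clusters between them as a single interval. One lookup with $O(N/m)$ intervals then returns a bit saying whether the cluster of $q$ is large. For a large cluster $j$, it also lets us form
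$$q'=q-c_j+(2D+2)j\,e_1+(D+1)\mathbf 1.$$
The translated large clusters are at least $2$ apart, so they form a bounded instance. We feed $q'$ to its separator.

**Small clusters.** For a point $x_i$ of a small cluster $j$, put $z_i=x_i-c_j$. Round it to a vector $\hat z_i$ with $\tilde O(1)$-bit coordinates and $\|\hat z_i-z_i\|\le\gamma/(2D+2)$. Define
$$s_i(q)=\langle\hat z_i,q\rangle-\beta_i,\qquad\beta_i=\langle\hat z_i,c_j\rangle+\tfrac12\|z_i\|^2.$$
On the balls of cluster $j$, this is within $\gamma/2$ of $\frac12\|q-c_j\|^2-\frac12\|q-x_i\|^2$. Put
$$s_i^\pm(q)=s_i(q)-\Lambda\big(\operatorname{dist}(t,I_j)+\mathbf 1[x_i\text{ does not have sign }\pm]\big).$$

Take the small clusters in order and group them into $O(N/m)$ bins of at most $2m$ points each. Repeat points to fill each bin. Let $q$ lie in a ball of a small cluster, and let $i$ range over its bin. Points of other clusters are penalized by at least $\Lambda$. So by (4), the difference $\max_is_i^+(q)-\max_is_i^-(q)$ has the correct sign and magnitude at least $\gamma$.

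The record of a bin consists of $k+8m$ reals. For each point, it holds $\beta_i$, the sign and the two endpoints of its cluster's interval. For each of the $k$ coordinates, it holds one integer that concatenates this coordinate of all the $\hat z_i$, after a fixed shift and scaling.

Fetch the record by a lookup on $t$, and then process its $2m$ points in turn. For each point, read the next digit of each of the $k$ integers, multiply by the corresponding coordinate of $q$, sum, and update the two maxima. Each step has $\tilde O(1)$ layers with $\tilde O(k+m)$ neurons and nonzero parameters. Together with the lookups, this gives the stated counts.

Finally, divide the difference by $\gamma$. Carry it and the selector bit alongside the given separator, and choose between the two outputs by gating. ∎

### B.4 Proof of Proposition B.2

Parts (a) and (c) use Lemma B.4, which is proved below.

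**Part (a).** Put $u=\lceil\sqrt N\rceil$. Split the coordinates into $\lceil k/u\rceil$ chunks of size $u$, padding with zeros. Run one copy of Lemma B.4 per chunk, with $\lambda_b=q_b/D'$ and $X_b=(x_{ib}/D')_i$, padded to length $u^2$. The vectors $\operatorname{Enc}(X_b)$ are constants and enter as biases.

Take $\delta=\gamma/(4kD'^2)$. Summing over the chunks and multiplying by $D'^2$ gives $u$ inner products $\langle x_i,q\rangle$ per round, each within $\gamma/2$. Form the scores and update the two maxima at once. The network has $\tilde O(u)$ layers, each with $\tilde O(k+u)$ nonzero parameters.

**Part (b).** Choose an integer $Q=\operatorname{poly}(N,k,1/\gamma)$ and put $\hat q=\lfloor Qq\rfloor$ and $\hat x_i=\lfloor Qx_i\rfloor$, so that $\langle\hat x_i,\hat q\rangle/Q^2$ is within $\gamma/2$ of $\langle x_i,q\rangle$. Computing $\hat q$ takes width $O(k)$ and depth $\tilde O(1)$. It succeeds outside the set $Z_\zeta$ where some $Qq_b$ has fractional part in $(1-\zeta,1)$.

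Let $H$ be the least power of two above $k(QD')^2$. A single neuron computes
$$\sum_b\Big(\sum_iH^{i-1}\hat x_{ib}\Big)\hat q_b=\sum_iH^{i-1}\langle\hat x_i,\hat q\rangle.$$
Reading its digits and updating the maxima takes constant width and depth $\tilde O(N)$.

**Part (c).** We use locality-sensitive hashing (Datar et al., 2004) with one Bloom filter per group of points (Kirsch and Mitzenmacher, 2006; Engels et al., 2021). Set
$$u=\lceil N^{1/3}\rceil,\qquad\ell=\lceil\log_2(200u)\rceil,\qquad\nu=1/(600\ell).$$
Let $T$ be the least multiple of $u$ above $k+C\log N$. Split the positive points into at most $u^2$ groups of size at most $u$.

For $b\in[T]$, draw $\Gamma_b\in\mathbb R^{\ell\times k}$ with independent $\mathcal N(0,\ell^2)$ entries, and draw $\theta_b$ uniformly from $[0,1)^\ell$. Define
$$h_b(q)=\lfloor\Gamma_bq+\theta_b\rfloor\bmod2\in\{0,1\}^\ell.$$
Let $\omega_b(q)$ be the least distance from a coordinate of $\Gamma_bq+\theta_b$ to $\mathbb Z$.

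Consider two points at distance at least $2$. In one coordinate, their floors differ by $\lfloor Z+\phi\rfloor$, where $Z$ is Gaussian with standard deviation at least $2\ell$, and $\phi$ is uniform on $[0,1)$ and independent of $Z$. The total variation distance between $Z$ and $Z+1$ is at most $1/(2\ell)$. So the parities agree with probability at most $\frac12(1+\frac1{2\ell})$, and the hashes agree with probability at most $2^{1-\ell}\le1/(100u)$. Also $\Pr[\omega_b(x_i)<3\nu]\le6\nu\ell=1/100$.

By Chernoff's bound and the standard norm bound for Gaussian matrices, some outcome has all of the following properties.

- Each point has $\omega_b(x_i)\ge3\nu$ for at least $0.9T$ indices $b$.
- Each negative point shares its hash with a member of any given group for at most $0.1T$ indices.
- $\sum_b\|\Gamma_bv\|^2\le9\ell^3T\|v\|^2$ for every $v$.

Let $q\in B(x_i,r)$. By the last property, $\|\Gamma_b(q-x_i)\|>\nu$ for at most $C\ell^5r^2T$ indices. This is at most $0.1T$ if $c_0$ is small. Let $\lambda_b$ be $\omega_b(q)/\nu-1$, clipped to $[0,1]$. Then at least $0.8T$ indices have $\lambda_b=1$ and $h_b(q)=h_b(x_i)$.

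Let $X_b\in\{0,1\}^{u^2}$ indicate the groups that contain a point with hash $h_b(q)$. The largest coordinate of $\sum_b\lambda_bX_b$ is at least $0.8T$ if $x_i$ is positive, and at most $0.3T$ if $x_i$ is negative.

The network computes every $\lambda_b$ exactly. Rounding with $\zeta=\nu$, after adding a large even integer, gives $h_b(q)$ whenever $\lambda_b>0$. Since the instance is bounded, this takes width $\tilde O(T)$ and depth $\tilde O(1)$.

Now run $T/u$ copies of Lemma B.4 with $\delta=1/10$. In each input round, obtain $\operatorname{Enc}(X_b)$ by a lookup among the $2^\ell=O(u)$ hash values, which takes width $O(u)$ and constant depth. A wrong hash is harmless, because then $\lambda_b=0$. Sum the outputs of the copies, keep their maximum, subtract $T/2$ and rescale.

The width is $\tilde O(k+u)$ and the depth is $\tilde O(u)$. This gives $\tilde O(N+k^2N^{1/3})$ entries. ∎

### B.5 Lemmas for Appendix B

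The first lemma combines CountSketch (Charikar et al., 2002) with leverage-score sampling.

**Lemma B.3.** Let $L=\log(Nd)$. For any $N$ points in $\mathbb R^d$ and any integer $b\ge1$, there is a matrix $A$ with $O(L(1+d/b))$ rows and $O(L(N+d/b))$ nonzero entries such that $\|A\|^2=O(Lb)$ and $\|Av\|\ge\|v\|$ for every difference $v$ of two points.

*Proof.* Let $V$ be the span of the points, and put $p_j=\min\{1,\|\Pi_Ve_j\|^2+1/b\}$. Then $\sum_jp_j\le N+d/b$, and $v_j^2\le p_j$ for every unit vector $v\in V$.

Independently let $\xi_j$ equal $\pm p_j^{-1/2}$ with probability $p_j/2$ each, and $0$ otherwise. Split $[d]$ into $\lceil d/b\rceil$ buckets of size at most $b$. Let $A_1$ have one row $\sum_{j\in J}\xi_je_j^\top$ for each bucket $J$.

For a unit vector $v\in V$, the variable $Z=\|A_1v\|^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3+\sum_jv_j^4/p_j\le4$. The Paley–Zygmund inequality gives $\Pr[Z\ge1/2]\ge1/16$. Stack $t=\lceil CL\rceil$ independent copies of $A_1$ and multiply by $8/\sqrt t$. Each of the following holds with probability at least $0.9$.

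- For every normalized difference $v$, at least $t/32$ copies have $Z\ge1/2$, by Chernoff's bound. Hence $\|Av\|\ge1$.
- Every row has squared norm $O(Lb)$ before scaling. This is again Chernoff's bound, since the squared norm is a sum of independent variables in $[0,b]$ with total mean at most $b$. Rows of one copy have disjoint supports, so $\|A\|^2=O(Lb)$.
- There are at most $10t(N+d/b)$ nonzero entries, by Markov's inequality. ∎

The second lemma combines shifted roundings (Lu et al., 2021), coded matrix products (Huang and Abraham, 1984), expander codes (Sipser and Spielman, 1996) and interval decoding (Chandar et al., 2010).

**Lemma B.4.** Let $u\ge2$ and $0<\delta<1/2$. There are a map $\operatorname{Enc}:[0,1]^{u^2}\to\mathbb Z^K$ with $K=O(u)$ and a network of $2u$ rounds with the following behavior.

- In round $b\le u$, it receives $\lambda_b\in[0,1]$ and $\operatorname{Enc}(X_b)$. If $\lambda_b=0$, the latter may be replaced by any vector from a bounded set fixed in advance.
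- In each of the last $u$ rounds, it emits the next $u$ coordinates of $\sum_b\lambda_bX_b$, each within $\delta$.

Up to powers of $\log(u/\delta)$, each round has $O(1)$ layers and $O(u)$ neurons and nonzero parameters.

*Proof.* **Step 1 (the code).** Take $K=2^{20}u$ registers and $K/2$ checks. Each register picks eight checks independently and uniformly, and joins those it picked.

Fix $j\le u$ registers and expose their $8j$ picks in turn. Each pick repeats an earlier one with probability at most $16j/K$. The probability that some set of $j\le u$ registers has at least $2j$ repeats is therefore at most
$$\sum_{j\le u}(eK/j)^j\,2^{8j}(16j/K)^{2j}\le\sum_{j\ge1}(e/16)^j<1.$$
Fix an outcome with no such set. Among the picks of any $j\le u$ registers, fewer than $4j$ coincide with another pick. So more than half of these registers have a *private* check, which contains no other register of the set.

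The vectors $y\in\mathbb R^K$ whose coordinates sum to zero on every check form a space of dimension at least $K/2$. Take a $K\times u$ matrix with independent columns in this space. Multiply it on the right by the inverse of its $u\times u$ submatrix of largest absolute determinant. The result $G$ contains the identity as a submatrix, and by Cramer's rule its entries lie in $[-1,1]$.

**Step 2 (encoding).** Let $Q$ be a power of two, chosen in Step 4, and let $H$ be the least power of two above $2u^2Q^2$. Split $X\in[0,1]^{u^2}$ into $X^1,\dots,X^u\in[0,1]^u$, and define
$$\operatorname{Enc}(X)_a=\sum_{t=1}^uH^{u-t}\big\lfloor Q\big((GX^t)_a+u\big)\big\rfloor,\qquad a\in[K].$$

**Step 3 (input rounds).** Put $v_{ab}=Q\lambda_b+(a-\frac12)/K$. In round $b$, register $a$ rounds $v_{ab}$ with $\zeta=1/(4K)$ and adds $\lfloor v_{ab}\rfloor\operatorname{Enc}(X_b)_a$ to its content. If $\lambda_b=0$, every register correctly computes the floor $0$ and adds $0$. We also accumulate $\sum_b\lambda_b$ and the alarms
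$$\alpha_a=\sum_b\sigma\big(2-4K\operatorname{dist}(v_{ab},\mathbb Z)\big).$$

For each $b$, at most one register has $\operatorname{dist}(v_{ab},\mathbb Z)<1/(2K)$. So at most $u$ alarms are nonzero. If $\alpha_a<1$, all roundings of register $a$ were correct.

**Step 4 (output rounds).** In output round $t$, we recover the codeword $y=G\sum_b\lambda_bX_b^t$. Read the next base-$H$ digit of each register, divide by $Q^2$, and subtract $u\sum_b\lambda_b$. Call the result $\hat y_a$.

If $\alpha_a<1$, no carries occurred, because each digit sum is at most $2u^2Q^2<H$. In that case $|\hat y_a-y_a|\le\delta_0:=3u^2/Q$. For any register, $|\hat y_a-y_a|\le\Lambda$, by continuity on a bounded set. Hence for every $a$, the interval $J_a$ with center $\hat y_a$ and radius $\delta_0+\Lambda\alpha_a$ contains $y_a$. All but at most $u$ of these intervals have length $2\delta_0$.

Now update all intervals simultaneously. For each check containing $a$, intersect $J_a$ with $-\sum_{a'}J_{a'}$, where $a'$ ranges over the other registers of that check. The new interval still contains $y_a$. The update uses only sums, maxima and minima of endpoints. Computing each check's totals once, it takes constant depth and $O(K)$ nonzero parameters.

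Suppose all intervals outside a set of $j\le u$ registers have length at most $\omega$. After the update, the members of this set with a private check have length at most $K\omega$, and fewer than $j/2$ members remain. After $\lfloor\log_2u\rfloor+1$ updates, every interval has length at most $2\delta_0K^{\log_2u+1}$.

This length is at most $\delta$ for a suitable $Q$ with $\log Q=O(\log^2u+\log(1/\delta))$. Emit the left endpoints at the $u$ rows where $G$ is the identity. Every rounding, multiplication and digit extraction has depth $O(\log H)$, which gives the stated size. ∎
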